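\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\parbold}[1]{\medskip\noindent\textbf{#1}}

\title{Test-optional Policies Without Knowing Who Has Access:\\ The Role of Students' Uncertainty About Their Own Skill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a school benefit from an optional test, and not penalize students who cannot take it, when it has no information on who those students are? Liu and Garg found that it cannot, in a model where students know their own skill. We determine exactly when it can if students see their skill with an additive, unimodal error of finite mean. We assume smooth skill and test distributions satisfying mild nondegeneracy conditions, a school that commits to a menu of admission rules, and students who commit to reporting before they test.

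The answer depends only on the error and the school's objective. If the school values expected skill, fairness makes the test worthless if and only if skill minus self-assessment is infinitely divisible with no negative jumps. We also give an exact criterion for every bounded increasing objective. In particular, \emph{any} nondegenerate symmetric error in our class lets a school with \emph{any} such bounded objective gain strictly, in an equilibrium with no penalty at all. With Gaussian test noise, we find an optimal fair policy for exponentially overconfident students, and an asymptotically optimal one for finding rare talent in the fully Gaussian model.
\end{abstract}

\section{Introduction}

\begin{quote}
[A]pplicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, quoted by \citealp{dfk})
\end{quote}

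A school that makes this promise can rarely tell an applicant who could not take the test from one who preferred not to. \citet{lg} formalize the promise as equal treatment of otherwise identical students with and without test access. They conclude that a school with no information on access must either break the promise or give up the test. Requiring test-takers to report their scores does not help in their model, and so they advise schools to find out who has access.

Their students know their own skill exactly. This looks like an innocent simplification, since adverse selection ordinarily needs only that students know more than the school does. We ask: \textit{if students know themselves imperfectly, when can a school that knows nothing about access keep its promise and still benefit from the test?}

We let each student observe a private self-assessment $S$ of her skill $q$, and call $\zeta=q-S$ her \emph{surprise}. Before testing, she may pick a rule from a menu and agree to have her score sent to the school. The rule says how the score will determine her admission, so picking one amounts to making a forecast. Fairness forces every student to have the same admission probability, whatever her self-assessment. The school can therefore gain only by finding the better students \emph{among those with the same self-assessment}. The difficulty is that a rule that rewards beating one's forecast attracts students who expect to beat it.

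Our main result, Theorem~\ref{thm:main}, says exactly when this difficulty can be overcome. It covers every unimodal surprise of finite mean that is independent of skill, and all skill and test distributions that meet the regularity conditions of Section~\ref{sec:model}.
\begin{itemize}
\item If the school values \textbf{expected skill}, fairness makes the test worthless if and only if $\zeta$ is infinitely divisible with no negative jumps.
\item If it values \textbf{skill above a bar}, the test is worthless if and only if $\zeta$ is, up to a shift, an increasing L\'evy process stopped at an independent exponential time. In particular, students must know a sure lower bound on their skill.
\item If it values any increasing \textbf{probability of success}, the test is worthless if and only if every student's belief, updated on her own success, is a mixture of beliefs that students can already hold.
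\end{itemize}
Among symmetric surprises, then, the impossibility survives in just two cases: students know their skill exactly, or the surprise is Gaussian and the objective is expected skill. In every other case we cover, the school can gain without information on access.

The gain can be large. In the fully Gaussian model, we find the limiting share of exceptional students that a fair policy can admit. Among those with access, it tends to one as the test becomes precise (Theorem~\ref{thm:gauss}). With exponentially overconfident students and Gaussian test noise, we find a single fair policy that is optimal for all our objectives at once (Theorem~\ref{thm:exp}).

Section~\ref{sec:model} gives the model. Section~\ref{sec:know} recovers the impossibility for students who know their skill or score, and Section~\ref{sec:uncertain} contains the new results. Section~\ref{sec:discussion} discusses limitations. The appendix contains the proofs.

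\subsection*{Related work}

\parbold{Optional testing} \citet{lg} build on the model of \citet{glm}, who study whether to drop a test. \citet{dfk} explain test-optional policies through social pressure, with students who know their scores when deciding to submit. \citet{niu} compare reporting rules for repeated tests, and \citet{krish} design classifiers for strategically withheld features. The pooling of those who lack evidence with those who hide it goes back to \citet{dye}.

\parbold{Mechanisms with correlated signals} Using a bet on a correlated signal to remove information rents is the idea of \citet{cm}, \citet{rs} and \citet{mr}. Their bets are paid in money. Here the stake is admission itself, so the same instrument must remove rents and select students. Without money, \citet{katt} shows that optimal rules can be non-monotone in the principal's signal, and \citet{silva} studies when self-appraisals help. \citet{dps} screen forecasters by their predictions, and \citet{meir} elicit competence with scoring rules. These papers do not require all types to have equal payoffs.

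The closest constraint appears in \citet{knpw}, where competition between two agents makes interim decisions constant. In their setting every \emph{misreport} also gives the same payoff, so full-rank correlation leaves only constant mechanisms. Our misreports may be strictly worse, and our classification rests on these inequalities. The within-type quantile benchmark in Theorem~\ref{thm:exp} is in the spirit of \citet{sy}.

\parbold{Maximum principles} The link between maximum principles and L\'evy generators is classical \citep{courrege}. The easy direction of our expected-skill result uses the Stein identity for infinitely divisible laws \citep{ah}. The step from general success probabilities to a bar is a form of the balayage description of potential kernels; see \citet{bf} and \citet{forst}. To our knowledge, the reduction of fair testing to a maximum principle and the necessity statements in Theorem~\ref{thm:main}(i)--(ii) are new.

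\section{Model}\label{sec:model}

We make two substantive changes to the model of \citet{lg}. Students observe their skill with error, and they can send the school a message before testing.

\parbold{Students.} Fix a cohort, meaning a unit mass of students with the same non-test features. A student has skill $q$ with density $p$. Her potential test score and her private self-assessment, or \emph{type}, are
\[
T=q+\epsilon,\qquad S=q-\zeta .
\]
She has test access ($Z=1$) with probability $\alpha\in(0,1)$. The variables $q,\epsilon,\zeta,Z$ are independent. She observes $S$ and $Z$; the school observes neither.

Let $C_b^2$ be the bounded functions with two bounded continuous derivatives. We assume throughout:
\begin{itemize}
\item[(A1)] $p\in C_b^2$ is positive everywhere, and $\E|q|<\infty$.
\item[(A2)] $\epsilon$ has a $C^2$ density whose first two derivatives are integrable, and its characteristic function has no zeros.
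\item[(A3)] $\E|\zeta|<\infty$, and the law $H$ of $\zeta$ is unimodal. After relabeling types, this means that $H$ consists of a possible atom at $0$ and a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.
\end{itemize}
\citet{lg} have Gaussian $q$ and $\epsilon$, and $\zeta=0$. Types have the positive density $p_S(s)=\E p(s+\zeta)$. For every $s$, we use the posterior
\begin{equation}\label{eq:post}
\E[F(q)\mid S=s]=\frac{\E[F(s+\zeta)\,p(s+\zeta)]}{p_S(s)} .
\end{equation}

\parbold{School.} The school commits to a \emph{policy}, which consists of a base rate $u\in(0,1)$ and a menu of measurable \emph{rules} $a:\R\to[0,1]$. A student who does not test is admitted with probability $u$. A student with access may instead choose a rule $a$ and take the test. Her score is then reported, and she is admitted with probability $a(T)$. Let $A\in\{0,1\}$ indicate admission.

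The school values an admitted student at $v(q)$. The \emph{expected skill} objective is $v(q)=q$. A \emph{success} objective is any nondecreasing, right-continuous $v$ with $v(-\infty)=0$ and $v(\infty)=1$, such as a graduation probability. Up to affine rescaling and null sets, this covers all bounded, nondecreasing, nonconstant objectives. A \emph{bar} objective is the special case $v(q)=\mathbf 1\{q\ge c\}$.

\parbold{Student decisions and equilibrium.} Type $s$ values a rule at $U_a(s)=\E[a(T)\mid S=s]$. We identify not testing with the constant rule $u$.

\begin{definition}[Equilibrium]
An equilibrium assigns an available rule $a_s$ to each type $s$ with access, so that $(s,t)\mapsto a_s(t)$ is measurable and $a_s$ maximizes $U_a(s)$ for almost every $s$.
\end{definition}

\subsection*{What does it mean to use the test fairly?}

\begin{definition}
An equilibrium is \textbf{fair} if $\Pr(A=1\mid Z=1)=\Pr(A=1\mid Z=0)$. Its \textbf{gain} is then
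\[
\Gamma=\E[A\,v(q)]-u\,\E[v(q)]=\Cov(A,v(q)),
\]
the improvement over admitting the same share of the cohort without a test.
\end{definition}

\begin{definition}
The test is \textbf{usable} if some policy has a fair equilibrium with $\Gamma>0$. Otherwise it is \textbf{worthless}.
\end{definition}

\subsection*{Discussion}

Our fairness notion is the observable fairness of \citet{lg}, applied to an estimate with values in $\{0,1\}$. Their demographic fairness compares the two access groups across all cohorts. Here it is equivalent: students with access do weakly better in each cohort, so equality overall forces equality in almost every cohort. Their latent skill fairness would make $A$ independent of $q$, and so still permits no gain.

Menus also capture richer communication. Among messages sent without a test, or after a given score, every student prefers the one with the highest admission probability. Only the message sent before testing can separate types.

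\section{When students know their skill or their score}\label{sec:know}

Any student with access can obtain the base rate. Thus the two groups have equal averages only if no one can do better.

\begin{lem}[No rents]\label{lem:rent}
An equilibrium is fair if and only if $U_a(s)\le u$ for every rule $a$ on the menu and every $s$. In that case $U_{a_s}(s)=u$ for almost every $s$.
\end{lem}

So a fair equilibrium is fair even conditional on the student's private self-assessment. The lemma also gives our version of the impossibility theorem of \citet{lg}.

\begin{prop}\label{prop:imp}
Every fair equilibrium has zero gain if students know their skill ($\zeta=0$). The same holds for any $\zeta$ if students may hide a score after seeing it and receive the base rate.
\end{prop}

The school therefore needs both uncertain students and an advance commitment to report.

\section{When students are uncertain of their skill}\label{sec:uncertain}

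We begin with an example. Let all variables be Gaussian and let the school have a bar $c$. For each $m>c$, offer the rule ``admit if and only if the score is within $w$ of $m$.'' Choose $w$ so that a student who expects the score $m$ passes with probability $u$. Any other student passes with lower probability, so the policy is fair. Among students who expect $m$, those whose scores confirm the forecast are less likely to be below the bar, so the school gains. Their average skill is still $m$, however. A school that values expected skill gains nothing from this policy.

\subsection{Exactly when the test can be used}

Recall that an infinitely divisible law has \emph{no negative jumps} if its L\'evy measure vanishes on $(-\infty,0)$. Constants and Gaussians are included. A \emph{subordinator} is a nondecreasing L\'evy process started at zero, possibly the zero process.

\begin{thm}[Classification]\label{thm:main}
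Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For expected skill, the test is worthless if and only if $\zeta$ is infinitely divisible with no negative jumps.
\item[(ii)] For a success objective $v$, the test is worthless if and only if for every $s\in\R$ there is a finite nonnegative measure $\rho_s$ such that
\begin{equation}\label{eq:mix}
v(s+x)\,H(dx)=(H*\rho_s)(dx).
\end{equation}
This condition implies the condition in (i).
\item[(iii)] For a bar objective, the test is worthless if and only if $\zeta$ has the law of $\ell+Y_{\mathsf e}$, where $\ell$ is a constant, $Y$ is a subordinator, and $\mathsf e$ is an independent exponential time of mean one.
\end{itemize}
Whenever the test is usable, a fair equilibrium with positive gain exists at every base rate $u\in(0,1)$.
\end{thm}

The conditions do not involve the skill distribution, the precision of the test, or the share with access. By \eqref{eq:post}, condition \eqref{eq:mix} says that the successful students of type $s$ have the same skill distribution as some mixture of types. A rule that favored them would give one of those types a rent.

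The three conditions are different. An exponential surprise satisfies (iii), with $Y$ a pure drift. A Gumbel surprise satisfies (i), but it is unbounded below and so fails (iii). It does satisfy (ii) for the logistic objective: with $z=e^{-x}$, its density is $ze^{-z}$, and $v(s+x)=\int_0^\infty e^{-t}e^{-te^{-s}z}\,dt$. For symmetric surprises the picture is simpler.

\begin{cor}\label{cor:sym}
Assume (A1)--(A3), and let $\zeta$ be symmetric and nonconstant. Then the test is usable for every success objective. It is usable for expected skill if and only if $\zeta$ is not Gaussian.
\end{cor}

Thus logistic, Laplace or uniform errors, however small, make the test usable for all our objectives. Together with Proposition~\ref{prop:imp}, this shows that a reporting requirement, which is irrelevant when $\zeta=0$, can decide whether the test has any value.

The proof of the theorem has two parts. The first removes the skill distribution and the test from the problem. Write $G_\gamma(y)=\E\gamma(y+\zeta)$, and call $\gamma\in C_b^2$ \emph{peaked} if $G_\gamma(y)\le 0=G_\gamma(0)$ for all $y$.

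\begin{lem}[Maximum principle]\label{lem:mp}
For expected skill or any success objective, the test is worthless if and only if
\begin{equation}\label{eq:mp}
\E[v(s+\zeta)\gamma(\zeta)]\le 0\quad\text{for every $s\in\R$ and every peaked $\gamma$.}
\end{equation}
If \eqref{eq:mp} fails, a fair equilibrium with positive gain exists at every base rate.
\end{lem}

The work is in turning one violation of \eqref{eq:mp} into bounded rules on a noisy score that a positive mass of students accept, and under which no type earns a rent. In the second part, we apply \eqref{eq:mp} to trigonometric polynomials. This shows that a logarithmic derivative of the characteristic function of $\zeta$ is itself the exponent of a L\'evy process. A supermartingale argument shows that the process is increasing, and integrating its exponent gives (i).

Gain is defined at a fixed base rate, while a school that ignores the test would accept or reject whole cohorts. The gain survives that comparison.

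\begin{cor}\label{cor:pop}
Suppose that cohorts have skill distributions $\mathcal N(m,\sigma^2)$, with $m$ a nondegenerate Gaussian across cohorts, as in \citet{lg}. Let the laws of $\epsilon,\zeta,Z$ be common to all cohorts, and let the school admit a fixed fraction in $(0,1)$ of all students. If the test is usable, then some equilibrium that is fair in every cohort gives a strictly larger $\E[Av(q)]$ than any policy based on the non-test features alone.
\end{cor}

\subsection{Optimal fair policies}

We now measure the gain in two cases. Let $\Phi$ be the standard normal distribution function. In the first case the school looks for exceptional students.

\begin{thm}[Rare talent]\label{thm:gauss}
Let $q$ and $\zeta$ be nondegenerate Gaussians, and let $\epsilon\sim\mathcal N(0,\tau^2)$. Fix the base rate $u=2\Phi(b)-1$, and put
\[
\kappa=\sqrt{1+\Var(q\mid S)/\tau^2},\qquad \beta=2\Phi(\kappa b)-1 .
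\]
For every bar $c$, every fair equilibrium has $\Pr(A=1\mid Z=1,\,q\ge c)\le\beta$. There are fair equilibria, one for each $c$, in which this probability tends to $\beta$ as $c\to\infty$.
\end{thm}

The policy offers a student who forecasts $m<c$ a set of equally spaced score windows, with one centered at $m$ and the next at $c$. It works because the scores of exceptional students are more concentrated than any student expects her own score to be.

At a base rate of $10\%$, $\beta$ is about $14\%$ when $\Var(q\mid S)=\tau^2$ and $31\%$ when $\Var(q\mid S)=9\tau^2$. As self-knowledge becomes perfect, $\beta\to u$, which is the impossibility result. If instead the test becomes perfect, $\beta\to1$.

In the second case, self-assessments are upper bounds on skill.

\begin{thm}[Overconfident students]\label{thm:exp}
Assume (A1), let $S-q$ be exponential, and let $\epsilon\sim\mathcal N(0,\tau^2)$. Fix the base rate $u$. There are bounded intervals $W_s$, measurable in $s$, with
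\[
\Pr(T\in W_s\mid S=s)=u=\Pr(s+\epsilon\in W_s).
\]
Assigning the rule $\mathbf 1_{W_s}$ to type $s$ is a fair equilibrium of the menu of these rules. It maximizes the gain among fair equilibria with base rate $u$, for expected skill and for every success objective.

As $\tau\to0$, its gain tends to that from admitting, within each type with access, the top fraction $u$ by true skill. No fair equilibrium with base rate $u$ exceeds this limit under any test.
\end{thm}

If the sign of this error is reversed, Theorem~\ref{thm:main} shows that no positive gain is possible for expected skill or any bar, however precise the test. The direction of students' errors can thus move the school from no gain to the largest gain that Lemma~\ref{lem:rent} allows.

\section{Discussion}\label{sec:discussion}

Our policies make real demands. The school must know the distributions, commit to its rules, and use lotteries for students without scores. Its rules may reject a score for being too far above the forecast. In the Gaussian model this is unavoidable: a rule that increases with the score has a strictly increasing $U_a$, so by Lemma~\ref{lem:rent} no type can choose it in a fair equilibrium. Like \citet{lg}, we assume that scores cannot be manipulated. The policy in Theorem~\ref{thm:gauss} does resist a student who shifts her score by an amount chosen in advance, since this only changes her forecast. We do not claim that for the other policies.

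Exact fairness also leaves test-takers indifferent about testing. The positive part of Theorem~\ref{thm:main} is robust to how they break the tie. With an arbitrarily small bonus for testing, $\Cov(A,v(q))$ stays bounded away from zero in every equilibrium; see the end of the proof of Lemma~\ref{lem:mp}.

Finally, the classification gives the sign of the best gain. Outside the two solved cases we do not determine its size, which may be small.

\parbold{Policy impact and future work} A school that cannot verify access has another option to consider, which is to ask students to commit before they test. Its value depends on the shape of students' errors about themselves, and forecasts collected at registration could help to measure that shape. Open questions include the optimal menu for a general error, and the classification when the error depends on skill.

\begin{thebibliography}{99}\small
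\bibitem[Arras and Houdr\'e(2019)]{ah} B.~Arras and C.~Houdr\'e. \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer, 2019. arXiv:1712.10051.
\bibitem[Berg and Forst(1975)]{bf} C.~Berg and G.~Forst. \emph{Potential Theory on Locally Compact Abelian Groups}. Springer, 1975.
\bibitem[Courr\`ege(1966)]{courrege} P.~Courr\`ege. Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. \emph{S\'eminaire Brelot--Choquet--Deny} 10, 1965--66.
\bibitem[Cr\'emer and McLean(1988)]{cm} J.~Cr\'emer and R.~McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1988.
\bibitem[Deb et al.(2018)]{dps} R.~Deb, M.~Pai and M.~Said. Evaluating strategic forecasters. \emph{American Economic Review} 108, 2018.
\bibitem[Dessein et al.(2024)]{dfk} W.~Dessein, A.~Frankel and N.~Kartik. Test-optional admissions. arXiv:2304.07551, 2024 version.
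\bibitem[Dye(1985)]{dye} R.~Dye. Disclosure of nonproprietary information. \emph{Journal of Accounting Research} 23, 1985.
\bibitem[Forst(1978)]{forst} G.~Forst. A characterization of potential kernels on the positive half-line. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 41, 1978.
\bibitem[Garg et al.(2020)]{glm} N.~Garg, H.~Li and F.~Monachou. Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396, 2020; revised 2026.
\bibitem[Jensen(1988)]{jensen} R.~Jensen. The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. \emph{Archive for Rational Mechanics and Analysis} 101, 1988.
\bibitem[Kattwinkel(2020)]{katt} D.~Kattwinkel. Allocation with correlated information: Too good to be true. \emph{EC}, 2020.
\bibitem[Kattwinkel et al.(2026)]{knpw} D.~Kattwinkel, A.~Niemeyer, J.~Preusser and A.~Winter. Eliciting information from opposing factions. arXiv:2205.10910, 2026 version.
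\bibitem[Krishnaswamy et al.(2021)]{krish} A.~Krishnaswamy, H.~Li, D.~Rein, H.~Zhang and V.~Conitzer. Classification with strategically withheld data. \emph{AAAI}, 2021.
\bibitem[Liu and Garg(2021)]{lg} Z.~Liu and N.~Garg. Test-optional policies: Overcoming strategic behavior and informational gaps. \emph{EAAMO}, 2021.
\bibitem[McAfee and Reny(1992)]{mr} R.~P.~McAfee and P.~Reny. Correlated information and mechanism design. \emph{Econometrica} 60, 1992.
\bibitem[Meir et al.(2026)]{meir} R.~Meir, J.~Wagner and O.~Ben-Porat. Truthful reporting of competence with minimal verification. \emph{AAMAS}, 2026. arXiv:2602.14076.
\bibitem[Niu et al.(2022)]{niu} M.~Niu, S.~Kannan, A.~Roth and R.~Vohra. Best vs.\ all: Equity and accuracy of standardized test score reporting. \emph{FAccT}, 2022.
\bibitem[Riordan and Sappington(1988)]{rs} M.~Riordan and D.~Sappington. Optimal contracts with public ex post information. \emph{Journal of Economic Theory} 45, 1988.
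\bibitem[Sato(1999)]{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem[Silva(2024)]{silva} F.~Silva. Information transmission in persuasion models with imperfect verification. \emph{Theoretical Economics}, 2024.
\bibitem[Strack and Yang(2024)]{sy} P.~Strack and K.~H.~Yang. Privacy-preserving signals. \emph{Econometrica} 92, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $N$ is an independent standard normal variable and $\chi(\xi)=\E e^{i\xi\zeta}$. For bounded measurable $f$, write $\bar f(q)=\E f(q+\epsilon)$. By (A2), $\bar f\in C_b^2$. Put
\[
V_\phi(s)=\E[\phi(q)\mid S=s],\qquad C_\phi(s)=\Cov(v(q),\phi(q)\mid S=s).
\]
Then $U_a=V_{\bar a}$. By \eqref{eq:post} and (A1), $V_\phi$ is $C^2$ whenever $\phi\in C_b^2$.

\subsection{Fairness and the maximum principle}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
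In equilibrium $U_{a_s}(s)\ge u$ almost everywhere. Fairness says that its average is $u$, and so holds exactly when $U_{a_s}(s)=u$ almost everywhere. In that case each rule on the menu has $U_a\le u$ almost everywhere, hence everywhere by continuity. Conversely, if every rule has $U_a\le u$, then $U_{a_s}(s)=u$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imp}]
The gain of a fair equilibrium is
\begin{equation}\label{eq:gain}
\Gamma=\alpha\,\E[(\bar a_S(q)-u)\,v(q)].
\end{equation}
If $S=q$, Lemma~\ref{lem:rent} gives $\bar a_S(q)=u$ almost surely. If scores can be hidden, each rule $a$ is in effect replaced by $\max(a,u)$. A rule that is at least $u$ and has mean at most $u$ equals $u$ almost surely. In both cases \eqref{eq:gain} vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mp}]
Suppose \eqref{eq:mp} holds, and take a fair equilibrium. Let $\gamma_s(x)=(\bar a_s(s+x)-u)\,p(s+x)$. Then $\gamma_s\in C_b^2$ and
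\[
G_{\gamma_s}(y)=p_S(s+y)\,(U_{a_s}(s+y)-u).
\]
By Lemma~\ref{lem:rent}, $\gamma_s$ is peaked for almost every $s$. By \eqref{eq:post} and \eqref{eq:gain}, $\Gamma=\alpha\int\E[v(s+\zeta)\gamma_s(\zeta)]\,ds\le0$.

Now suppose that $\gamma$ is peaked and $J(s)=\E[v(s+\zeta)\gamma(\zeta)]$ is positive somewhere. Fix any $u\in(0,1)$. We will use that
\begin{equation}\label{eq:dense}
\{\bar f:f\in C_c(\R)\}\text{ is dense in }C_0(\R)\text{ in the supremum norm.}
\end{equation}
Indeed, a finite signed measure that annihilates this subspace has zero convolution with the law of $\epsilon$. By (A2) it is zero, and Hahn--Banach gives \eqref{eq:dense}.

\parbold{Choosing a type.} The function $J$ is right-continuous, so it is positive on an open interval. Distinct types have distinct posteriors by \eqref{eq:post}, since $H$ is not proportional to a nontrivial translate of itself. By \eqref{eq:dense}, there is $f_1\in C_c(\R)$ such that, with $\phi_1=\bar f_1$, the function $V_{\phi_1}$ is nonconstant on that interval. Hence we can fix $s$ such that $J(s)>0$, $V_{\phi_1}'(s)\ne0$, and $v$ is continuous at $s$. Since $H$ has no atom away from $0$, $v$ is almost surely continuous at $s+\zeta$.

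\parbold{Making the peak strict.} Let $n\in C_b^2$ be the density of $\zeta+N$. Then
\[
G_n(y)=\frac1{2\pi}\int\cos(\xi y)\,|\chi(\xi)|^2e^{-\xi^2/2}\,d\xi .
\]
This function has a unique, positive maximum at $0$ and vanishes at infinity. Add a small positive multiple of $n-G_n(0)$ to $\gamma$. Then $\gamma$ is still peaked, $J(s)>0$, and $\sup_{|y|\ge\delta}G_\gamma(y)<0$ for every $\delta>0$. Define
\[
D_\gamma(y)=\E\big[\big(v(s+y+\zeta)-V_v(s+y)\big)\gamma(y+\zeta)\big].
\]
By dominated convergence it is continuous at $0$, and $D_\gamma(0)=J(s)$. Choose $\delta>0$ so that $\inf_{|y|\le\delta}D_\gamma(y)>0$ and $V_{\phi_1}'$ has no zero on $I=[s-\delta,s+\delta]$. After adding a small positive constant to $\gamma$, we have
\begin{equation}\label{eq:strict}
G_\gamma(0)>0,\qquad\sup_{|y|\ge\delta}G_\gamma(y)<0,\qquad\inf_{|y|\le\delta}D_\gamma(y)>0 .
\end{equation}

\parbold{Truncating.} Let $B=\|\gamma\|_\infty$. For $R>1$, choose $\gamma_R\in C_c(\R)$ with $|\gamma_R|\le B$ such that
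\begin{itemize}
\item $\gamma_R=\gamma$ for $|x|\le R-1$, and $\gamma_R\le\gamma$ for $|x|\le R$;
\item $\gamma_R=-B$ for $R\le|x|\le5R$, and $\gamma_R\le0$ for $|x|\ge5R$.
\end{itemize}
If $|y|\le4R$, then $G_{\gamma_R}(y)\le G_\gamma(y)+B\Pr(|\zeta|>R)$. If $y>4R$, unimodality gives
\[
\Pr(y+\zeta\in[-R,R])\le\Pr(y+\zeta\in[R,3R]),
\]
so $G_{\gamma_R}(y)\le0$. The case $y<-4R$ is symmetric. Thus, for large $R$, $G_{\gamma_R}(y)\le0$ whenever $|y|\ge\delta$. Also $G_{\gamma_R}(0)\to G_\gamma(0)$, and $D_{\gamma_R}\to D_\gamma$ uniformly on $[-\delta,\delta]$ because $\E|\zeta|<\infty$.

Fix a large $R$ and set $\phi(q)=\gamma_R(q-s)/p(q)$, which lies in $C_c(\R)$. By \eqref{eq:post},
\[
V_\phi(s+y)=\frac{G_{\gamma_R}(y)}{p_S(s+y)},\qquad C_\phi(s+y)=\frac{D_{\gamma_R}(y)}{p_S(s+y)} .
\]
With \eqref{eq:strict}, this gives
\begin{equation}\label{eq:open}
V_\phi(s)>\sup_{|x-s|\ge\delta}V_\phi(x),\qquad\inf_{x\in I}C_\phi(x)>0 .
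\end{equation}

\parbold{Passing to scores.} The conditions \eqref{eq:open} are open in the supremum norm, because $V_\phi$ and $C_\phi$ are linear in $\phi$, $|V_\phi|\le\|\phi\|_\infty$, $|C_\phi|\le2\|\phi\|_\infty V_{|v|}$, and $V_{|v|}$ is bounded on $I$. By \eqref{eq:dense} we may therefore replace $\phi$ by $\bar f$ for some $f\in C_c(\R)$. We may also choose $\eta_0>0$ so that $\phi+\eta\phi_1$ satisfies \eqref{eq:open}, with uniform margins, for all $\eta\in[0,\eta_0]$.

\parbold{Attracting a positive mass of types.} We use a contact-set argument of the kind in \citet{jensen}. Let $M(\eta)=\max_xV_{\phi+\eta\phi_1}(x)$, a continuous function of $\eta\in[0,\eta_0]$. The maximum is attained in the interior of $I$. At a maximizer $x$, the first-order condition says that $\eta$ equals
\[
\hat\eta(x):=-V_\phi'(x)/V_{\phi_1}'(x).
\]
The function $\hat\eta$ is Lipschitz on $I$, and it maps the compact set
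\[
\mathcal T=\{x\in I:\hat\eta(x)\in[0,\eta_0],\ V_{\phi+\hat\eta(x)\phi_1}(x)=M(\hat\eta(x))\}
\]
onto $[0,\eta_0]$. Hence $\mathcal T$ has positive Lebesgue measure.

Offer the rules
\[
a^\eta=u+\vartheta\,(f+\eta f_1-M(\eta)),\qquad\eta\in[0,\eta_0],
\]
with $\vartheta>0$ small enough that they take values in $[0,1]$. Then $U_{a^\eta}\le u$ everywhere, and each $x\in\mathcal T$ obtains exactly $u$ from $a^{\hat\eta(x)}$. Let these types choose these rules, and let all others abstain. This is a fair equilibrium, with gain
\[
\Gamma=\alpha\vartheta\int_{\mathcal T}C_{\phi+\hat\eta(x)\phi_1}(x)\,p_S(x)\,dx>0 .
\]

\parbold{Breaking ties.} For the claim in Section~\ref{sec:discussion}, keep this menu and lower the base rate by a small $\Delta>0$. Every type in $\mathcal T$ now strictly prefers to test. By the uniform margins in \eqref{eq:open}, every type willing to test lies in $I$. There, each rule has conditional covariance with $v(q)$ at least some constant $c_0>0$. All admission probabilities given $(S,Z)$ lie in $[u-\Delta,u]$. By the law of total covariance, every equilibrium has $\Cov(A,v(q))\ge\alpha c_0\Pr(S\in\mathcal T)-O(\Delta)$.
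\end{proof}

\subsection{The classification}

A L\'evy process $X$ has \emph{exponent} $\psi$ if $\E e^{i\xi X_t}=e^{t\psi(\xi)}$. Besides the L\'evy--Khintchine formula and its uniqueness, we use the following standard facts.
\begin{itemize}
\item[(F1)] Let $\psi:\R\to\mathbb C$ be continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$. If $\sum_{j,k}z_j\bar z_k\psi(\xi_j-\xi_k)\ge0$ whenever $\sum_jz_j=0$, then $\psi$ is an exponent \citep[Schoenberg's theorem; see][\S\S7--8]{bf}.
\item[(F2)] If $X_1\ge0$ almost surely, then $X$ is a subordinator, and
\begin{equation}\label{eq:sub}
\psi(\xi)=id\xi+\int_{(0,\infty)}(e^{i\xi y}-1)\,\Pi(dy),\qquad d\ge0,\quad\int(1\wedge y)\,\Pi(dy)<\infty
\end{equation}
\citep[Theorems 21.5 and 24.11]{sato}.
\item[(F3)] An infinitely divisible law with L\'evy measure $\nu$ has finite mean exactly when $\int_{|y|>1}|y|\,\nu(dy)<\infty$. If it has no negative jumps, its characteristic function and L\'evy--Khintchine formula extend to $\operatorname{Im}\xi\ge0$, where they are finite, continuous, and analytic in the interior \citep[\S25]{sato}.
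\end{itemize}

Let $(-\xi_0,\xi_0)$ be the largest interval around $0$ on which $\chi$ has no zero.

\begin{lem}\label{lem:fourier}
Let $w$ be a real function with $\E|w(\zeta)|<\infty$ and $\E[w(\zeta)\gamma(\zeta)]\le0$ for every peaked $\gamma$. For $|\xi|<\xi_0$, define
\[
\psi_w(\xi)=\E\left[w(\zeta)\left(\frac{e^{i\xi\zeta}}{\chi(\xi)}-1\right)\right].
\]
Then $|\psi_w(2\xi)|\le4|\psi_w(\xi)|$ whenever $|2\xi|<\xi_0$. If $\xi_0=\infty$, then $\psi_w$ is an exponent.
\end{lem}

\begin{proof}
Take finitely many $\xi_j$ with all $|\xi_j-\xi_k|<\xi_0$, and complex $z_j$ with sum zero. The function
\[
\gamma(x)=-\sum_{j,k}z_j\bar z_k\,\frac{e^{i(\xi_j-\xi_k)x}}{\chi(\xi_j-\xi_k)}
\]
is real and has $G_\gamma(y)=-|\sum_jz_je^{i\xi_jy}|^2$. It is therefore peaked, and
\[
\sum_{j,k}z_j\bar z_k\,\psi_w(\xi_j-\xi_k)=-\E[w(\zeta)\gamma(\zeta)]\ge0 .
\]
The last claim follows from (F1). For the first, use the points $\xi,-\xi,0$ and eliminate the coefficient of $0$. This gives a positive semidefinite $2\times2$ matrix with both diagonal entries $-2\operatorname{Re}\psi_w(\xi)$ and an off-diagonal entry $\psi_w(2\xi)-2\psi_w(\xi)$. Hence $|\psi_w(2\xi)-2\psi_w(\xi)|\le2|\psi_w(\xi)|$.
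\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mp}, it suffices to determine when \eqref{eq:mp} holds. A peaked $\gamma$ has $\E\gamma(\zeta)=0$, so for expected skill \eqref{eq:mp} reads
\begin{equation}\label{eq:lin}
\E[\zeta\gamma(\zeta)]\le0\quad\text{for every peaked }\gamma .
\end{equation}

\parbold{Part (i), necessity.} Assume \eqref{eq:lin}, and let $\psi$ be the function of Lemma~\ref{lem:fourier} for $w(x)=x$. On $(-\xi_0,\xi_0)$,
\begin{equation}\label{eq:ode}
\chi'=i(\psi+\E\zeta)\chi .
\end{equation}
Suppose $\xi_0<\infty$. Then $\psi$ is bounded on $[-\xi_0/2,\xi_0/2]$, and so on $(-\xi_0,\xi_0)$ by the doubling inequality. By \eqref{eq:ode}, $|\chi|$ is bounded away from zero there, which contradicts $\chi(\xi_0)=0$. Thus $\xi_0=\infty$, and $\psi$ is the exponent of a L\'evy process $X$.

We show that $X$ is a subordinator. Fix $\delta>0$, and put $\tilde X_t=X_t+\delta t$. Let $k$ and $F$ be the density and distribution function of $\zeta-\E\zeta+\sqrt\delta N$. The density $k$ is positive and smooth, with bounded derivatives. Write $\hat k(\xi)=\int e^{i\xi x}k(x)\,dx$.

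By \eqref{eq:ode}, the Fourier transform of $xk(x)$ is $(\psi(\xi)+i\delta\xi)\hat k(\xi)$. The transform of $x\mapsto\E k(x-\tilde X_t)$ is $e^{t(\psi(\xi)+i\delta\xi)}\hat k(\xi)$. Since $\psi(\xi)=O(1+\xi^2)$ and $\hat k$ has Gaussian decay, we can invert and differentiate at $t=0$. The generator $\mathcal L$ of $-\tilde X$ therefore satisfies
\[
\mathcal Lk(x)=x\,k(x).
\]
By It\^o's formula, for each $x$ the process
\[
k(x-\tilde X_t)\exp\left(-\int_0^t(x-\tilde X_r)\,dr\right)
\]
is a nonnegative local martingale, and hence a supermartingale. With $\Lambda=\exp\int_0^1\tilde X_r\,dr>0$, this gives $k(x)\ge e^{-x}\E[\Lambda\,k(x-\tilde X_1)]$. Integrating over $x\le-n$,
\[
F(-n)\ \ge\ e^n\,\E[\Lambda\,F(-n-\tilde X_1)]\ \ge\ e^nF(-n)\,\E[\Lambda\,\mathbf 1\{\tilde X_1\le0\}].
\]
Since $F(-n)>0$ for all $n$, letting $n\to\infty$ gives $\Pr(\tilde X_1\le0)=0$. As $\delta$ was arbitrary, $X_1\ge0$ almost surely.

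So $\psi$ has the form \eqref{eq:sub}, and integrating \eqref{eq:ode} gives
\begin{equation}\label{eq:lk}
\log\chi(\xi)=i\xi\,\E\zeta-\frac{d\,\xi^2}2+\int_{(0,\infty)}(e^{i\xi y}-1-i\xi y)\,\frac{\Pi(dy)}y .
\end{equation}
This is a L\'evy--Khintchine formula whose L\'evy measure $\Pi(dy)/y$ lives on $(0,\infty)$.

\parbold{Part (i), sufficiency.} By (F3), every infinitely divisible law with finite mean and no negative jumps has the form \eqref{eq:lk}, with $d$ and $\Pi$ as in \eqref{eq:sub}. For $\gamma\in C_b^2$, we then have the Stein identity
\[
\E[(\zeta-\E\zeta)\gamma(\zeta)]=d\,G_\gamma'(0)+\int(G_\gamma(y)-G_\gamma(0))\,\Pi(dy).
\]
To verify it, note that for $\gamma(x)=e^{i\xi x}$ it is the derivative of \eqref{eq:lk}. After splitting $\Pi$ at $1$, both sides have the form $\int\gamma\,dm_0+\int\gamma'\,dm_1$ with finite signed measures $m_0,m_1$. The identity thus extends to Schwartz functions by Fourier inversion, and then to $C_b^2$ by cutoff and smoothing. For peaked $\gamma$ we have $G_\gamma'(0)=0$ and a nonpositive integrand, so \eqref{eq:lin} holds.

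\parbold{Part (ii), sufficiency.} Under \eqref{eq:mix}, every peaked $\gamma$ has $\E[v(s+\zeta)\gamma(\zeta)]=\int G_\gamma\,d\rho_s\le0$.

\parbold{Part (ii), necessity.} Assume \eqref{eq:mp}. Since $v$ is a distribution function,
\begin{equation}\label{eq:layer}
\int(v(s+x)-v(s))\,ds=x,\qquad\int|v(s+x)-v(s)|\,ds=|x| .
\end{equation}
For peaked $\gamma$, Fubini's theorem gives
\[
\E[\zeta\gamma(\zeta)]=\int\E[(v(s+\zeta)-v(s))\gamma(\zeta)]\,ds\le0 .
\]
So \eqref{eq:lin} holds, and with it the condition in (i). In particular $\chi$ has no zeros, and $\psi$ has the form \eqref{eq:sub}.

Apply Lemma~\ref{lem:fourier} to $w(x)=v(s+x)$. This gives an exponent $\psi_s$, with process $X^s$ and L\'evy measure $\Pi_s$. Subtracting the constant $v(s)$ from $w$ does not change $\psi_s$. Hence \eqref{eq:layer} yields
\[
\int\psi_s(\xi)\,ds=\psi(\xi),\qquad\int|\psi_s(\xi)|\,ds\le\E|\zeta|\,\big(1+|\chi(\xi)|^{-1}\big).
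\]
The second integral is bounded for $|\xi|\le1$, so the doubling inequality makes it $O(1+\xi^2)$.

Let $g\ge0$ be smooth with compact support in $(-\infty,0)$, and write $g(y)=\int\check g(\xi)e^{i\xi y}\,d\xi$. Since $g$ vanishes near $0$, the L\'evy--Khintchine formula gives $\int g\,d\Pi_s=\int\check g\,\psi_s\,d\xi$. By Fubini,
\[
\int\left(\int g\,d\Pi_s\right)ds=\int\check g\,\psi\,d\xi=\int g\,d\Pi=0 .
\]
Taking countably many such $g$, we see that $X^s$ has no negative jumps for almost every $s$.

Fix such an $s$. For $\lambda\ge0$, put
\[
Q(\lambda)=\frac{\E[v(s+\zeta)e^{-\lambda\zeta}]}{\E e^{-\lambda\zeta}}\in[0,1].
\]
On the real line, $(\psi_s(\xi)+Q(0))\chi(\xi)=\E[v(s+\zeta)e^{i\xi\zeta}]$. By (F3), both sides extend continuously to the closed upper half-plane and are analytic inside. By Schwarz reflection they agree there. At $\xi=i\lambda$ we obtain
\[
\log\E e^{-\lambda X_1^s}=Q(\lambda)-Q(0)\in[-Q(0),1].
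\]
The upper bound, as $\lambda\to\infty$, forces $X_1^s\ge0$. By (F2), the lower bound now reads
\[
d_s\lambda+\int(1-e^{-\lambda y})\,\Pi_s(dy)\le Q(0)\quad\text{for all }\lambda\ge0 .
\]
So the drift $d_s$ is zero, and $\Pi_s$ has total mass $|\Pi_s|\le Q(0)$. The nonnegative measure $\Pi_s+(Q(0)-|\Pi_s|)\delta_0$ then has Fourier transform
\[
\psi_s(\xi)+Q(0)=\E[v(s+\zeta)e^{i\xi\zeta}]/\chi(\xi).
\]
Thus the right side is positive definite in $\xi$ for almost every $s$. By right-continuity in $s$, it is positive definite for every $s$. It is continuous in $\xi$, so Bochner's theorem gives the measure $\rho_s$ in \eqref{eq:mix}.

\parbold{Part (iii).} For a bar objective, \eqref{eq:mix} says that for every $x$, the restriction of $H$ to $[x,\infty)$ equals $H*\mu_x$ for some finite nonnegative measure $\mu_x$. This property is invariant under shifts of $H$.

Suppose $\zeta=Y_{\mathsf e}$, and let $t_x=\inf\{t:Y_t\ge x\}$. Then $\{\zeta\ge x\}=\{t_x\le\mathsf e\}$. By the strong Markov property and the memorylessness of $\mathsf e$, on this event $\zeta$ is $Y_{t_x}$ plus an independent copy of $\zeta$. So $\mu_x(\cdot)=\Pr(t_x\le\mathsf e,\ Y_{t_x}\in\cdot)$ works.

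Conversely, suppose the measures $\mu_x$ exist. Choose $x$ with $H([x,\infty))>0$. Then $\mu_x\ne0$ and $H*\mu_x$ vanishes below $x$, so the support of $H$ is bounded below. Shift its infimum to $0$. For every $x>0$, $\mu_x$ is then carried by $[x,\infty)$, and $1-|\mu_x|=\Pr(\zeta<x)>0$. Let $h(\lambda)=\E e^{-\lambda\zeta}$. Taking the Laplace transform of $H-H*\mu_x$ gives
\[
\frac{\E[e^{-\lambda\zeta}\mid\zeta<x]}{h(\lambda)}=1+\int(1-e^{-\lambda y})\,\frac{\mu_x(dy)}{\Pr(\zeta<x)} .
\]
As $x\downarrow0$, the left side tends to $1/h(\lambda)$. Put $\Psi=1/h-1$. Then $e^{-\Psi}$ is continuous at $0$ and is a pointwise limit of Laplace transforms of compound Poisson laws on $[0,\infty)$. It is therefore the transform of an infinitely divisible law on $[0,\infty)$. By (F2), some subordinator $Y$ has $\E e^{-\lambda Y_t}=e^{-t\Psi(\lambda)}$. Finally, $\E e^{-\lambda Y_{\mathsf e}}=1/(1+\Psi(\lambda))=h(\lambda)$.
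\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
A symmetric infinitely divisible law has a symmetric L\'evy measure. If it has no negative jumps and is nonconstant, it is Gaussian. This settles expected skill. By Theorem~\ref{thm:main}(ii), it also leaves only $\zeta\sim\mathcal N(0,d)$, $d>0$, as a possible exception for a success objective. In that case, dividing \eqref{eq:mix} at $s=0$ by the Gaussian density gives
\[
v(x)=\int e^{(2xy-y^2)/(2d)}\,\rho_0(dy)\quad\text{for almost every }x .
\]
The right side is convex and is at most $1$ on a dense set. It is therefore bounded, and so constant. This contradicts $v(-\infty)=0$ and $v(\infty)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
The cohort mean $\E[v(q)\mid m]$ is continuous and increasing in $m$. So a best policy without the test admits the cohorts above some cutoff $m_0$. Usability does not depend on the prior, so cohort $m_0$ has a fair equilibrium with base rate $1/2$ and gain $\Gamma_0>0$.

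Translating this equilibrium by $m-m_0$ gives a fair equilibrium for cohort $m$. Its gain is $\Cov(A,v(q+m-m_0))$, computed in cohort $m_0$. This tends to $\Gamma_0$ as $m\to m_0$, by dominated convergence.

Use these equilibria on a band of cohorts with mass $\delta$ on each side of $m_0$, and keep the cutoff decisions elsewhere. The class size is unchanged. Moving to base rate $1/2$ on the band costs $o(\delta)$, while the test adds $2\delta\Gamma_0+o(\delta)$. For small $\delta$ the net change is positive.
\end{proof}

\subsection{Optimal policies}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Label types by their forecasts $m=\E[q\mid S]$, which range over $\R$. Given $m$, the score is $\mathcal N(m,\kappa^2\tau^2)$.

\parbold{Upper bound.} By Lemma~\ref{lem:rent}, every available rule satisfies $\E a(y+\kappa\tau N)\le u$ for every $y$. The likelihood ratio of $\mathcal N(y,\tau^2)$ to $\mathcal N(y,\kappa^2\tau^2)$ decreases with the distance from $y$. The Neyman--Pearson lemma gives
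\[
\bar a(y)\le\Pr(|\tau N|\le b\kappa\tau)=\beta
\]
at every skill level $y$.

\parbold{A fair policy.} For $L>0$, let $w(L)\in(0,L/2)$ be the unique solution of
\[
\Pr(\operatorname{dist}(\kappa\tau N,L\mathbb Z)\le w)=u .
\]
For each $m<c$, put $L=c-m$ and offer the rule that admits exactly when $\operatorname{dist}(T,m+L\mathbb Z)\le w(L)$.

By Poisson summation and Jacobi's triple product, the density of $\kappa\tau N$ modulo $L$ is proportional to
\[
\prod_{j\ge1}\big(1+2z^{2j-1}\cos(2\pi x/L)+z^{4j-2}\big),\qquad z=e^{-2\pi^2\kappa^2\tau^2/L^2}.
\]
It is even, and it decreases on $[0,L/2]$. Among arcs of a given length, the one centered at $0$ therefore has the largest probability. So the rule indexed by $m$ gives exactly $u$ to type $m$ and at most $u$ to every type. Let each type $m<c$ choose her own rule, and let the others abstain. This is a fair equilibrium.

\parbold{The limit.} Condition on $q\ge c$ and let $c\to\infty$. The Gaussian tail gives $q-c\to0$ in probability. Also, $m$ is an affine function of $q-\zeta$ with slope in $(0,1)$, so $L=c-m\to\infty$ in probability. Hence $w(L)\to b\kappa\tau$ in probability. Since $c\in m+L\mathbb Z$, a test-taker is admitted whenever $|q+\epsilon-c|\le w(L)$. The probability of this event tends to $\Pr(|\epsilon|\le b\kappa\tau)=\beta$. The upper bound completes the proof.
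\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $S-q$ have rate $\lambda$. By \eqref{eq:post}, type $s$ has posterior density proportional to $p(q)e^{\lambda q}$ on $q<s$. Thus $U_a(x)-u$ has the sign of
\[
I_a(x)=\int_{-\infty}^x(\bar a(q)-u)\,p(q)e^{\lambda q}\,dq .
\]

\parbold{The windows exist.} For $y\in[0,1-u]$, let $a$ be the indicator of
\[
[\,s+\tau\Phi^{-1}(y),\ s+\tau\Phi^{-1}(y+u)\,].
\]
Then $\bar a(s)=u$. At $y=0$ the function $\bar a$ is strictly decreasing, so $U_a(s)>u$. At $y=1-u$ it is strictly increasing, so $U_a(s)<u$. Since $U_a(s)$ is jointly continuous in $(s,y)$, there is a smallest $y$ with $U_a(s)=u$. It is interior, and it is lower semicontinuous in $s$. This defines $W_s$ measurably.

\parbold{The policy is fair.} Let $a=\mathbf 1_{W_s}$. The function $\bar a$ strictly decreases with the distance from the midpoint of $W_s$. The point $s$ lies to the right of that midpoint, since otherwise $\bar a<u$ on $(-\infty,s)$. So $\bar a-u$ is negative, then positive, then negative, with its second sign change at $s$. Hence $I_a$ decreases from $0$, rises to $I_a(s)=0$, and then decreases. Thus $U_a\le u$, with equality at $s$.

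\parbold{The policy is optimal.} Take any fair equilibrium $(a_s)$ with base rate $u$. For almost every $s$, $I_{a_s}$ attains its maximum $0$ at $s$, and differentiation gives $\bar a_s(s)=u$. Fix such an $s$ and put $g=\mathbf 1_{W_s}-a_s$. Then $g\ge0$ on $W_s$ and $g\le0$ elsewhere. Moreover $\bar g(s)=0$ and $V_{\bar g}(s)=0$. By continuity, $\bar g(q_0)=0$ for some $q_0<s$.

Let $r$ be the density of $\epsilon$. Put $z(t)=e^{(s-q_0)t/\tau^2}$ and $\theta=(q-q_0)/(s-q_0)$. Then $\bar g(q)$ is a positive multiple of
\[
\int g(t)\,z(t)^\theta\,r(t-q_0)\,dt .
\]
This integral vanishes at $\theta=0$ and $\theta=1$. We may therefore subtract from $z^\theta$ the affine function of $z$ that agrees with it at the two endpoints of $W_s$. For $0<\theta<1$, concavity makes the difference nonnegative on $W_s$ and nonpositive elsewhere. For $\theta<0$, convexity reverses these signs. So $\bar g\ge0$ on $(q_0,s)$ and $\bar g\le0$ on $(-\infty,q_0)$. Since $v$ is nondecreasing,
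\[
\E[v(q)\bar g(q)\mid S=s]=\E[(v(q)-v(q_0))\,\bar g(q)\mid S=s]\ge0 .
\]
Integrating over $s$ and using \eqref{eq:gain} proves optimality.

\parbold{The limit.} Write $W_s=[t_1,t_2]$, and let $q^*(s)$ be the unique solution of $\Pr(q\ge q^*\mid S=s)=u$. We have $t_2\ge s+\tau\Phi^{-1}(u)$, and $q<s$ almost surely given $S=s$. So $\Pr(T>t_2\mid S=s)\to0$ as $\tau\to0$. Then $\Pr(T\ge t_1\mid S=s)\to u$, which forces $t_1\to q^*(s)$.

Hence $\mathbf 1\{T\in W_S\}\to\mathbf 1\{q\ge q^*(S)\}$ in probability, and the gains converge because $\E|v(q)|<\infty$. By Lemma~\ref{lem:rent}, any fair equilibrium admits a fraction $u$ of almost every type. For nondecreasing $v$, no such selection improves on the top fraction $u$.
\end{proof}

\end{document}
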